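# The Sharp Phase Transition of Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gaussian noise, PCA finds a low-rank signal exactly when its largest singular value exceeds the Baik–Ben Arous–Péché (BBP) threshold. This work locates the corresponding threshold for robust PCA, where a fraction $\gamma$ of every row and column also carries outliers of arbitrary position and size. For every $\gamma\to0$, the threshold is the value of a convex variational problem over functions of one variable. Below it, no estimator is guaranteed to correlate with the signal. Above it, a polynomial-time algorithm does. For matrices with dimensions of order $n$, detection has the same threshold when $\gamma\le n^{-1/2+o(1)}$, but is strictly harder than recovery when $\gamma\ge n^{-2/7+\epsilon}$.

## 1 Introduction

Data matrices in video analysis, genetics and recommendation are often modelled as a low-rank signal with small noise in every entry and gross errors in a few. Robust PCA is the problem of finding the signal. Formally, one observes

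$$Y=L^*+S^*+N^*\in\mathbb R^{n_1\times n_2},\tag{1}$$

where $L^*$ is incoherent and has low rank, $S^*$ has at most a fraction $\gamma$ of nonzero entries in each row and column, and $N^*$ has i.i.d. $N(0,\sigma^2)$ entries. The outliers may depend on $L^*$ in any way, but not on $N^*$. We write $n=\sqrt{n_1n_2}$ and ask how strong $L^*$ must be before anything can be learned about it.

Two extreme cases are well understood. Without noise, $L^*$ is recovered exactly by convex programming [10, 11, 15] and by faster nonconvex methods [24, 28, 29]. Without outliers, there is a phase transition at $\|L^*\|=\sigma\sqrt n$. Above it, the leading singular vector of $Y$ correlates with the signal [4, 7], and below it no method succeeds in general [6, 25].

Less is known when both kinds of error are present. The bounds in [2, 18] allow arbitrary outlier positions, but are informative only when $\|L^*\|\gtrsim\sigma n\sqrt\gamma$. The sharper analysis in [12] requires random positions and random signs. Zhang and Yang [29, Theorem 5] study (1) under the assumptions used here. They state that well-initialized manifold gradient descent reaches Frobenius error $O(\sigma\sqrt{nr\log n})$ at rank $r$. Since $\gamma$ does not appear in this radius, their work raises the question of whether arbitrary outliers cost anything in the presence of noise.

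This work determines the exact cost. Let $Z\sim N(0,1)$, and call a bounded odd function $\psi$ a *score* if $\mathbb E[Z\psi(Z)]=1$. Put $\|\psi\|_\varphi=(\mathbb E\psi(Z)^2)^{1/2}$ and $\bar\psi(s)=\mathbb E\psi(s+Z)$. Define

$$\boxed{\ \Lambda=\inf_{\psi\text{ a score}}\Big\{\sqrt n\,\|\psi\|_\varphi+\sqrt{\gamma n}\,\|\psi\|_\infty+\gamma n\,\|\bar\psi\|_\infty\Big\}.\ }\tag{2}$$

We prove that **for every $\gamma\to0$, the phase transition of robust PCA occurs at $\|L^*\|=\sigma\Lambda$**. Below this value, weak recovery is impossible regardless of computation. Above it, weak recovery is possible in polynomial time for every admissible $S^*$. The BBP value $\sigma\sqrt n$ survives if and only if $\gamma=o(n^{-1/2})$.

Section 2 gives background, and Section 3 describes two algorithms. Section 4 states the guarantees and compares them with earlier results. Section 5 concludes, and all proofs are in the Appendix.

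## 2 Background

### 2.1 Entrywise scores

We consider sequences of problems with

$$n\to\infty,\qquad n_1/n\to\rho\in(0,\infty),\qquad\gamma\to0,\qquad\gamma\sqrt n\to\beta\in[0,\infty].$$

The values $\sigma$ and $\gamma$ are known. We write $\varphi$ for the density of $Z$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\circ$ for the entrywise product. Scores act on matrices entrywise.

Every score has $\bar\psi(0)=0$ and $\bar\psi'(0)=1$. So for $\sigma=1$ and a signal with small entries, one expects

$$\psi(Y)\approx L^*+\bar\psi(S^*)+\psi(N^*).$$

The noise $\psi(N^*)$ has BBP threshold $\sqrt n\|\psi\|_\varphi$. By the Schur test, any matrix $B$ supported on the support of $S^*$ satisfies

$$\|B\|\le\gamma n\|B\|_{\max}.\tag{3}$$

Thus the outliers can cancel at most $\gamma n\|\bar\psi\|_\infty$ of the signal. This explains the first and last terms in (2). The middle term accounts for the fluctuations of the corrupted entries.

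One useful example is the sine score

$$\mathrm s_\omega(x)=e^{\omega^2/2}\frac{\sin\omega x}{\omega},\qquad\bar{\mathrm s}_\omega(x)=\frac{\sin\omega x}{\omega}.$$

A high frequency $\omega$ suppresses the outliers but amplifies the noise.

### 2.2 Splitting the noise

If $G$ is an independent standard Gaussian matrix, then $Y+t\sigma G$ and $Y-\sigma G/t$ are independent. They follow (1) with the same $L^*$ and $S^*$, at noise levels $\sigma\sqrt{1+t^2}$ and $\sigma\sqrt{1+t^{-2}}$. This standard device (see, e.g., [8]) gives one copy with barely increased noise, and any fixed number of further independent copies whose noise is larger by a constant factor.

## 3 Proposed algorithms

For $0<\delta\le1/2$, we call a Lipschitz score *$\delta$-good* in the following cases.

- For $\beta<\infty$, it does not depend on $n$, and $\sqrt n\|\psi\|_\varphi+\gamma n\|\bar\psi\|_\infty\le(1+\delta)\Lambda$.
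- For $\beta=\infty$, it satisfies $\gamma n\|\bar\psi\|_\infty\le(1+\delta)\Lambda$ and $\sqrt n\|\psi\|_\varphi+\sqrt{\gamma n}(\|\psi\|_\infty+\|\psi'\|_\infty)\le\delta\Lambda$.

It is not enough to take the leading singular vector of $\psi(Y)$. Outliers arranged in blocks can create about $1/\gamma$ false components, each stronger than what remains of the signal. Algorithm 1 therefore keeps a whole subspace. Within that subspace the noise is polynomially smaller, so a high-frequency sine score can separate the true components from the false ones.

> **Algorithm 1.** Transformed PCA with verification.
>
> **Input:** $Y$, $\sigma$, $\gamma$, an accuracy $\delta$, and a $\delta$-good score $\psi$.
>
> **Initialization:** Select the scale as in Section 3.1 with $\eta=\delta$. Split the result into independent copies $Y_1,Y_2,Y_3$, increasing the noise level of $Y_1$ by the factor $1+\delta$. Rescale so that $Y_1$ has level $1$ and $Y_2,Y_3$ have a constant level $\sigma_2$.
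>
> 1. Let $P$ project onto the top $d=\lceil n^{2/3}\rceil$ left singular vectors of $\psi(Y_1)$.
> 2. With $\omega^2=\frac1{10}\log n$, let $X_i=\sigma_2\,\mathrm s_\omega(Y_i/\sigma_2)$ for $i=2,3$.
> 3. Let $M=\frac12P(X_2X_3^T+X_3X_2^T)P$.
>
> **Output:** The largest eigenvalue of $M$ on the range of $P$, and a corresponding unit eigenvector $\hat u$.

Under heavier corruption, the bias of the sine score is no longer negligible. Algorithm 2 instead fits a bounded test matrix to $\psi(Y)$ and discards the entries at which the fit saturates. It uses the factorization norm

$$\|X\|_{\rm fac}=\min_{X=FG^T}\|F\|_{2,\infty}\|G\|_{2,\infty},$$

whose balls are semidefinite representable [27].

> **Algorithm 2.** Recovery by bounded test matrices.
>
> **Input:** $Y$, $\sigma$, $\gamma$, constants $\eta,\delta,K,J$, and a $\delta$-good score $\psi$.
>
> **Initialization:** Obtain $(Y',\sigma')$ from Section 3.1. Set $A=\psi(Y'/\sigma')/\Lambda$ and $M_0=1$.
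>
> **Loop:** For $j=0,\dots,J-1$:
>
> 1. Let $X_j$ maximize $f(X)=\frac1n\langle X,A\rangle-\frac K{2n^2}\|X\|_F^2$ subject to $\|X\|_{\max}\le1$ and $\|X\|_{\rm fac}\le M_j$.
> 2. Set $T_j=(X_j-X_j\circ X_j\circ X_j)/n$ and $M_{j+1}=2M_j^2$.
>
> **Output:** The unit vector $\hat u$ along $\sum_jT_jg_j$, where the $g_j$ are independent standard Gaussian vectors.

### 3.1 Selecting the scale

Scores act almost linearly only on small entries. If the signal is very strong, we first add noise to bring it within a constant factor of the threshold.

Fix $\eta\in(0,1)$. Split $Y$ into $Y'$ at level $(1+\eta)\sigma$ and $Y_0$ at level $\sigma_0=C_\eta\sigma\ge2\sigma$. Let $y_0$ be the $(\lfloor\gamma n^2\rfloor+1)$-th largest absolute entry of $Y_0$. Visit the levels $s=2^j\sigma_0$, $j\ge0$, in decreasing order, starting from the smallest one that is at least $n(y_0+\sigma_0)$.

At level $s$, add noise to $Y_0$ to obtain $Y_0^s$ with noise level $s$, and stop if

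$$\|\psi(Y_0^s/s)\|\ge(C_0+1/\eta)\Lambda.$$

Here $\psi$ is $\frac12$-good and $C_0$ is the constant in Lemma 4. If the search stops at $s$, add noise to $Y'$ to bring it to level $\sigma'=s$. Otherwise keep $\sigma'=(1+\eta)\sigma$.

## 4 Theoretical analysis

Fix $r\ge1$ and $\mu\ge1$. A pair $(L^*,S^*)$ is *admissible* if it satisfies the two assumptions of [29]:

1. $S^*$ has at most $\gamma n_2$ nonzero entries per row and at most $\gamma n_1$ per column.
2. $L^*$ has rank at most $r$, and its compact SVD $U^*\Sigma^*V^{*T}$ satisfies $\|U^*\|_{2,\infty}^2\le\mu r/n_1$ and $\|V^*\|_{2,\infty}^2\le\mu r/n_2$.

In particular, $\|L^*\|_{\max}\le\mu r\|L^*\|/n$. The condition number is unrestricted. The signal strength and the quality of a unit vector $\hat u$ are measured by

$$\theta=\frac{\|L^*\|}{\sigma\Lambda},\qquad\operatorname{ov}(\hat u)=\frac{\|\hat u^TL^*\|^2}{\|L^*\|^2}.$$

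At rank one, $\operatorname{ov}(\hat u)$ is the squared cosine between $\hat u$ and the left singular vector. *Weak recovery* means that it stays bounded away from zero. Right singular vectors are handled by transposition. "With high probability" means with probability tending to one, uniformly over the admissible pairs in question.

**Proposition 1 (Size of the threshold).**

(a) *If $\beta<\infty$, then $\Lambda/\sqrt n\to\lambda(\beta):=\inf_\psi\{\|\psi\|_\varphi+\beta\|\bar\psi\|_\infty\}$. Moreover, $\lambda(0)=1$ and $\lambda(\beta)\ge\min\{2,1+\beta/(4e)\}$.*

(b) *If $\beta=\infty$, then*
$$\frac{(1-o(1))\,\gamma n}{\sqrt{\min\{\log(\gamma n),\,2\log(\gamma^2n)\}}}\le\Lambda\le\frac{(1+o(1))\,\gamma n}{\sqrt{\log(\gamma^2n)}}.$$
*In particular, $\Lambda\sim\gamma n/\sqrt{\log n}$ when $\gamma=n^{-o(1)}$.*

(c) *For every $\delta$, a $\delta$-good score exists for all large $n$.*

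**Theorem 1 (Below the threshold, any corruption level).** *Fix $\theta\in(0,1)$.*

(a) *For every estimator $\hat u$, possibly randomized, some admissible pair of rank one and strength $\theta$ has $\mathbb E\operatorname{ov}(\hat u)=O(n^{-1/2})$.*

(b) *Any test of $L^*=0$ whose worst-case type I error tends to zero has worst-case power tending to zero against strength $\theta$.*

**Theorem 2 (Above the threshold, moderate corruption).** *Suppose that $\gamma\le n^{-1/2+o(1)}$, and put $c_\rho=\min\{1,2/(1+\rho)\}$. For every $\epsilon\in(0,1)$ there is $\delta>0$ such that, whenever $\theta\ge1+\epsilon$, Algorithm 1 satisfies*

$$\operatorname{ov}(\hat u)\ge(1-\epsilon)\,c_\rho\,(1-\theta^{-2})$$

*with high probability. Thresholding its output eigenvalue distinguishes $L^*=0$ from $\theta\ge1+\epsilon$, with both error probabilities tending to zero.*

**Theorem 3 (Above the threshold, heavy corruption).** *Suppose that $\beta=\infty$. For every $\epsilon\in(0,1)$ there are constants $\eta,\delta,K,J$ and $c>0$, depending only on $\epsilon,r,\mu,\rho$, with the following property. For all large $n$, whenever $\theta\ge1+\epsilon$, Algorithm 2 satisfies $\operatorname{ov}(\hat u)\ge c$ with probability at least $1-\epsilon$.*

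Theorems 2 and 3 together cover all $\beta\in[0,\infty]$. With Theorem 1, they show that $\sigma\Lambda$ is both the statistical and the computational threshold for weak recovery. For square matrices, $1-\theta^{-2}$ is the classical overlap formula, with $\sigma\sqrt n$ replaced by $\sigma\Lambda$.

The detection guarantee of Theorem 2 does not extend to all corruption levels.

**Theorem 4 (Recovery without detection).** *Suppose that $\gamma=n^{-\alpha+o(1)}$ with $0\le\alpha<2/7$, and put*
$$\theta_\alpha=2\sqrt{(1-2\alpha)/(2-\alpha)}>1.$$
*For fixed $\theta\in(0,\theta_\alpha)$, every test of $L^*=0$ against strength $\theta$ has worst-case error probabilities summing to at least $1-o(1)$.*

Hence for $1<\theta<\theta_\alpha$ one can find a direction that correlates with the signal, but cannot decide whether the signal is present or was forged by the outliers.

**Remark 1 (Computation).** The score depends only on $n,\gamma,\delta$. For $\beta<\infty$ it is a fixed function. For $\beta=\infty$ it can be found by minimizing the convex functional
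$$\gamma n\|\bar\psi\|_\infty+\tfrac2\delta\big[\sqrt n\|\psi\|_\varphi+\sqrt{\gamma n}(\|\psi\|_\infty+\|\psi'\|_\infty)\big].$$
By Proposition 1(c), its infimum is $(1+o(1))\Lambda$, which also gives $\Lambda$ accurately enough. Near-minimizers have $\|\psi\|_\infty+\|\psi'\|_\infty\le n$. Multiplying one by $(1-|x|/n^5)_+$ and interpolating on a grid of mesh $n^{-5}$ raises each norm, and changes $\mathbb E[Z\psi(Z)]$, by $O(n^{-4})$. A convex program of polynomial size therefore suffices. Both algorithms then run in polynomial time, since additive accuracy $o(1)$ is enough in the loop of Algorithm 2.

### 4.1 Comparison with previous works

Table 1 lists the signal strength at which each guarantee becomes informative, for fixed rank, incoherence and condition number.

| Work | Outliers | Signal strength | Exact threshold |
|---|---|---|---|
| [4, 7] | none | $\sigma\sqrt n$ | yes |
| [2, 18] | arbitrary positions | at least of order $\sigma(\sqrt n+n\sqrt\gamma)$ | no |
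| [12] | random positions and signs | of order $\sigma\sqrt{n\log n}$ | no |
| This work | arbitrary positions and values | $\sigma\Lambda$ | yes |

*Table 1: Guarantees for model (1). The works [2, 18] bound only the total number of outliers.*

The stability statement in [29] is conditional on a good initialization. By Theorem 1 and Proposition 1(b), no estimator attains its error radius uniformly over admissible pairs once $\gamma\sqrt n/\log n\to\infty$.

Phase transitions have been studied under other perturbations, including random sparse noise [1] and corruption of a principal minor [17]. For community detection, [22] shows that an adversary can move the threshold, and [13] approaches the classical threshold when the adversary's budget is small. These works do not give the threshold as a function of an adversarial budget.

Several ingredients have clear precedents.

- Transforming entries before PCA comes from work on non-Gaussian noise [20, 23, 25].
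- The duality between scores and least favourable contaminations goes back to Huber and Strassen [16]; see also [26].
- Fourier methods for outliers that shift a Gaussian mean are developed in [9, 19]. The order of magnitude in Proposition 1(b) is $n$ times the scalar rate of Kotekal and Gao [19].
- The second moment argument follows [6, 25].
- The pigeonhole step for Algorithm 2 is modelled on the strong regularity lemma [21].

## 5 Conclusion

Robust PCA in Gaussian noise has a sharp threshold for weak recovery. The threshold is given by (2) and is attained in polynomial time at every vanishing corruption level.

The results are asymptotic, assume fixed rank and incoherence, and require outliers that do not depend on the noise. The constants in Theorem 3 are far from practical. It remains open to find the optimal overlap above the threshold, and the exact detection threshold for $\gamma=n^{-\alpha}$ with $\alpha<1/2$.

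## Appendix

We take $\sigma=1$ and write $\delta_x$ for the point mass at $x$. For $\tau>0$, let

$$D(\tau)=\inf_\psi\big\{\tau\|\psi\|_\varphi+\tau\sqrt\gamma\|\psi\|_\infty+\gamma\|\bar\psi\|_\infty\big\},\qquad D=D(n^{-1/2})=\Lambda/n.$$

Cauchy–Schwarz and the use of one fixed score give $\tau\le D(\tau)\le C(\tau+\gamma)$.

### A. Proof of Proposition 1

Two auxiliary lemmas are needed.

**Lemma 1.** *Let $G$ be entire, with $|G|\le M$ on $\mathbb R$ and $|G(x+iy)|\le Me^{b+cy^2}$, where $b\ge1$ and $c>0$. Put $\omega=2\sqrt{bc}$. Then $|G'|\le e\omega M$ and $|G''|\le2e\omega^2M$ on $\mathbb R$. As $b\to\infty$, $|G'(0)|\le(1+o(1))\omega M$.*

**Lemma 2.** *For a score $\psi$ and $t\in(0,1)$, let $\psi_t(x)=t^{-1}\mathbb E\psi(tx+\sqrt{1-t^2}Z)$. Then $\psi_t$ is a score with $\|\psi_t\|_\varphi\le\|\psi\|_\varphi/t$ and $\|\bar\psi_t\|_\infty=\|\bar\psi\|_\infty/t$. For every $\zeta>0$ there is $C=C(t,\zeta)$ such that*

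$$\|\psi_t\|_\infty+\|\psi_t'\|_\infty\le\zeta\|\psi\|_\infty+C\|\bar\psi\|_\infty,\qquad\|\psi_t\|_\varphi\le\zeta\|\psi\|_\varphi+C\|\bar\psi\|_\infty.$$

The function $\bar\psi(z)=\mathbb E[\psi(Z)e^{zZ-z^2/2}]$ is entire. For $z=x+iy$, a direct bound and Cauchy–Schwarz give

$$|\bar\psi(z)|\le\|\psi\|_\infty e^{y^2/2},\qquad|e^{-z^2/2}\bar\psi(z)|\le\|\psi\|_\varphi e^{y^2}.\tag{4}$$

Both functions in (4) are bounded by $\|\bar\psi\|_\infty$ on $\mathbb R$ and have derivative $1$ at $0$.

(a) The function $\lambda$ is a finite, nondecreasing infimum of affine functions, so it is continuous on $[0,\infty)$. We have $\Lambda/\sqrt n\ge\lambda(\gamma\sqrt n)$, and fixed scores give $\limsup\Lambda/\sqrt n\le\lambda(\beta)$. Cauchy–Schwarz and truncations of $\psi(x)=x$ give $\lambda(0)=1$.

If $\|\psi\|_\varphi\le2$, apply Lemma 1 to the second function in (4), with $b=4$, $c=1$ and $M=\max\{\|\bar\psi\|_\infty,2e^{-4}\}$. This gives $1\le4eM$. Since $8e^{-3}<1$, it follows that $\|\bar\psi\|_\infty\ge1/(4e)$, which proves the lower bound on $\lambda$.

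(b) We prove more generally that, if $\gamma/\tau\to\infty$,

$$\frac{(1-o(1))\gamma}{\sqrt{\min\{\log(\gamma/\tau^2),\,2\log(\gamma^2/\tau^2)\}}}\le D(\tau)\le\frac{(1+o(1))\gamma}{\sqrt{\log(\gamma^2/\tau^2)}}.\tag{5}$$

The score $\mathrm s_\omega$ has objective at most $(2\tau e^{\omega^2/2}+\gamma)/\omega$. Taking $\omega^2=(1-\zeta)\log(\gamma^2/\tau^2)$ with $\zeta$ arbitrarily small gives the upper bound.

For the lower bound, suppose that $\psi$ has objective $\gamma M$. Then $\|\bar\psi\|_\infty\le M$, $\|\psi\|_\infty\le M\sqrt\gamma/\tau$ and $\|\psi\|_\varphi\le M\gamma/\tau$. Apply the last claim of Lemma 1 to the two functions in (4), with $(b,c)=(\log(\sqrt\gamma/\tau),\frac12)$ and $(\log(\gamma/\tau),1)$ respectively.

(c) For $\beta<\infty$, take $\psi_t$, where $\psi$ nearly attains $\lambda(\beta)$ and $t$ is close to $1$. For $\beta=\infty$, take $\psi$ with objective at most $(1+\delta/3)\Lambda$ in (2), and put $t=1/(1+\delta/3)$. Then $\gamma n\|\bar\psi_t\|_\infty\le(1+\delta)\Lambda$. By Lemma 2, the other expression in the definition of a good score is at most $2\zeta\Lambda+4C\Lambda/(\gamma\sqrt n)$. Choose $\zeta=\delta/4$. ∎

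We will also use the estimate

$$D^2\log n=o(\gamma)\quad\text{when }\beta>0.\tag{6}$$

For $\gamma\le n^{-1/4}$ it follows from $D=O(\gamma)$. For larger $\gamma$, (5) gives $D^2\log n=O(\gamma^2)$.

### B. Proof of Theorem 1

The next lemma turns the dual of (2) into a distribution of outliers.

**Lemma 3.** *Let $\tau,\gamma\to0$ with $\liminf\gamma/\tau>0$. Fix $\vartheta<1$ and let $0<a\le\vartheta D(\tau)$. There is a constant $\vartheta'<1$ such that the following holds eventually, with $\pi=\vartheta'\gamma$. For some nonnegative measure $m$ of mass $\pi$, the density*
$$p=((1-\pi)\delta_a+m)*\varphi$$
*has even and odd parts satisfying*
$$\chi:=\int p_{\rm o}^2/p_{\rm e}\le(\vartheta'\tau)^2.$$
*One may also require $m$ to dominate any given even nonnegative measure of mass $o(\gamma)$.*

Let $a=\theta D$ and $L^*=axy^T$, with $x,y$ independent uniform sign vectors. Then $\|L^*\|=\theta\Lambda$.

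Suppose first that $\beta>0$. Apply Lemma 3 with $\tau=n^{-1/2}$. Set $S^*_{ij}=x_iy_j\xi_{ij}$, where the variables $a+\xi_{ij}$ are i.i.d. with law $(1-\pi)\delta_a+m$. Since $\gamma n\gtrsim\sqrt n$, Chernoff's bound shows that the pair is admissible with probability $1-o(1)$.

Given $x,y$, the entries of $Y$ are independent with densities $p_{\rm e}+x_iy_jp_{\rm o}$. Let $Q$ be the law with i.i.d. entries of density $p_{\rm e}$, and let $\ell_{xy}$ be the conditional likelihood ratio with respect to $Q$. Then

$$\mathbb E_Q[\ell_{xy}\ell_{x'y'}]=\prod_{i,j}(1+\chi x_ix_i'y_jy_j')\le\exp\big(\chi\langle x,x'\rangle\langle y,y'\rangle\big).\tag{7}$$

If $\beta=0$, take $S^*=0$ and let $Q$ be the law of $N^*$. The two ends of (7) are then equal, with $\chi=a^2$. In both cases $\limsup n\chi<1$.

Put $R=\langle x,x'\rangle/\sqrt{n_1}$. The average of (7) over $y,y'$ is at most $\exp((n\chi)^2R^2/2)$. Since $\Pr(|R|>t)\le2e^{-t^2/2}$, we obtain

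$$\mathbb E_Q(\mathbb E_{xy}\ell_{xy})^2\le C,\qquad\mathbb E_Q\Big\|\mathbb E_{xy}\Big[\ell_{xy}\frac{xx^T}{n_1}\Big]\Big\|_F^2\le\frac{\mathbb E[R^2e^{(n\chi)^2R^2/2}]}{n_1}\le\frac C{n_1}.\tag{8}$$

For any estimator,
$$\mathbb E\operatorname{ov}(\hat u)=\mathbb E_Q\big[\hat u^T\,\mathbb E_{xy}[\ell_{xy}xx^T/n_1]\,\hat u\big]\le\sqrt{C/n_1}.$$
Conditioning on admissibility changes this by a bounded factor, which proves (a).

For (b), the first bound in (8) shows that an event of vanishing $Q$-probability also has vanishing probability under the planted law. It remains to approximate $Q$ by a law with $L^*=0$. Nothing is needed if $\beta=0$, so let $\beta>0$.

Take an even Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. Put $\omega=4\sqrt{\log n}$, $k_\omega(z)=\omega k(\omega z)$, and
$$w=\big(\tfrac12\delta_a+\tfrac12\delta_{-a}-\delta_0\big)*k_\omega.$$
Then $w$ is even and $\int w=0$. Also $\|w\|_1\le Ca^2\omega^2=o(\gamma)$ by (6). We may therefore require $m\ge|w|$ in Lemma 3. With $m_{\rm e}$ the even part of $m$,
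$$m_0=(1-\pi)\delta_0+m_{\rm e}+(1-\pi)w$$
is then a probability measure with mass at most $\pi$ away from $0$.

Take $L^*=0$ and let $S^*$ have i.i.d. entries of law $m_0$. This pair is admissible with probability $1-o(1)$. The inequality $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$ gives
$$\|p_{\rm e}-m_0*\varphi\|_1\le2\|\varphi-k_\omega*\varphi\|_1\le Ce^{-\omega^2/4}=Cn^{-4}.$$
There are $n^2$ entries, so this null law is within total variation $o(1)$ of $Q$. ∎

### C. Proof of Theorem 2

We use three lemmas.

**Lemma 4.** *Fix $\bar\theta$ and a $\delta$-good score, and suppose that $\|L^*\|\le\bar\theta\Lambda$. For large $n$, with probability at least $1-1/n$,*
$$\psi(Y)=L^*+B+\psi(N^*)+R,$$
*where:*

- *$B$ is deterministic and supported on the support of $S^*$, with $\|B\|_{\max}\le\|\bar\psi\|_\infty$ and $\|B\|_F^2=O(\sqrt n\Lambda^2)$;*
- *$\|R\|=o(\Lambda)$ if $\beta<\infty$, and $\|\psi(N^*)+R\|\le C\delta\Lambda$ if $\beta=\infty$;*
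- *$\|\psi(Y)-L^*\|\le C_0\Lambda$.*

*The constants $C$ and $C_0$ depend only on $\rho$.*

**Lemma 5.** *Conditionally on $\sigma'$, the matrix $Y'$ of Section 3.1 follows (1) at noise level $\sigma'$. There is $\bar\theta=\bar\theta(\eta,\rho)$ such that, with high probability, the search visits $O(\log n)$ levels and*
$$\min\Big\{\frac\theta{1+\eta},\frac1\eta\Big\}\le\frac{\|L^*\|}{\sigma'\Lambda}\le\bar\theta.$$

**Lemma 6.** *Let $\psi$ be a fixed Lipschitz score and $H=\psi(N^*)/(\sqrt n\|\psi\|_\varphi)$. Let $A$ be deterministic, with bounded norm, rank less than $d=o(n)$, and SVD $\sum_it_iu_iv_i^T$. Suppose that $\|E\|\to0$ in probability, and let $P$ project onto the top $d$ left singular vectors of $A+H+E$. For a deterministic unit vector $u$,*

$$\|Pu\|^2\ge\sum_i\langle u,u_i\rangle^2c(t_i)-o_P(1),\qquad c(t)=\frac{t^4-1}{t^4+\rho t^2}\,\mathbf 1_{\{t>1\}}.$$

Condition on the selected scale and work in the units of Algorithm 1. Call the rescaled signal $L$, and put $\theta_1=\|L\|/\Lambda$. By Lemma 5, $\theta_1$ is bounded. If $\theta\ge1+\epsilon$ and $\delta$ is small, then also $\theta_1\ge1$ and $\theta_1^{-2}\le\theta^{-2}+C\delta$. Let $u,v$ be leading singular vectors of $L$.

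**The subspace captures the signal.** We claim that, with high probability,

$$\|Pu\|^2\ge c_\rho(1-\theta_1^{-2})-C\delta,\tag{9}$$

where $C$ depends only on $\rho$. Apply Lemma 4 to $Y_1$, and let $B_0$ be the best approximation of $B$ of rank $d-r-1$. Then $\|B_0\|\le\|B\|$ and $\|B-B_0\|\le\|B\|_F/\sqrt{d-r}=o(\Lambda)$.

If $\beta=\infty$, then $\psi(Y_1)$ is within $C\delta\Lambda$ of $L+B_0$, which has rank less than $d$. Hence $\|(I-P)\psi(Y_1)\|\le C\delta\Lambda$. By (3), $\|(I-P)L\|\le(1+C'\delta)\Lambda$, and (9) follows.

If $\beta<\infty$, apply Lemma 6 with $A=(L+B_0)/(\sqrt n\|\psi\|_\varphi)$. For $t>1$,
$$c(t)=(1-t^{-2})\frac{t^2+1}{t^2+\rho}\ge c_\rho(1-t^{-2}).$$
Let $T$ multiply each $u_i$ by $\min\{1,1/t_i\}$ and act as the identity on their orthogonal complement. Lemma 6 gives $\|Pu\|^2\ge c_\rho(1-\|Tu\|^2)-o_P(1)$. Since $\|T\|\le1$ and $\|TA\|\le1$,
$$\|L\|\,\|Tu\|=\|TLv\|\le\sqrt n\|\psi\|_\varphi+\|B_0\|\le(1+\delta)\Lambda.$$
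This proves (9).

**Verification removes the false components.** We claim that, with high probability,

$$\|M-PLL^TP\|=o(\Lambda^2),\tag{10}$$

including when $L=0$. Write $X_i=\bar X+W_i$ with $\bar X=\mathbb EX_i$. We have $\|L\|_{\max}=O(D)$. Use (3) on the corrupted entries and $|\sin x-x|\le|x|^3$ elsewhere to get
$$\|\bar X-L\|=O\big(\gamma n/\omega+\gamma nD+n\omega^2D^3\big).$$
This is $o(\Lambda)$ by Proposition 1, because $\gamma\le n^{-1/2+o(1)}$ and $\omega^2\asymp\log n$.

The matrices $P,W_2,W_3$ are independent. The entries of $W_i$ are independent, centered and $O(n^{1/20})$. For a fixed matrix $F$ of rank at most $d$, Hoeffding's inequality and a union bound over nets give, with high probability,
$$\|PW_iF\|=O(n^{1/20}\sqrt d\,\|F\|),\qquad\|W_i\|=O(n^{1/20}\sqrt n).$$
Apply the first bound conditionally, with $F=\bar X^TP$ for $i=2,3$ and with $F=W_3^TP$ for $i=2$. Since $\Lambda\ge\sqrt n$,
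$$\|M-P\bar X\bar X^TP\|=O(n^{23/60}\Lambda+n^{14/15})=o(\Lambda^2),$$
which proves (10).

By (10),
$$\|\hat u^TL\|^2\ge\|PL\|^2-o(\Lambda^2)\ge\|L\|^2\|Pu\|^2-o(\Lambda^2).$$
Together with (9), this gives the overlap bound for small $\delta$. The output eigenvalue is $o(\Lambda^2)$ when $L^*=0$, and exceeds $\frac12c_\rho(1-(1+\epsilon)^{-2})\Lambda^2$ when $\theta\ge1+\epsilon$. This gives the test. ∎

### D. Proof of Theorem 3

Take $\eta=\epsilon/4$ and condition on the selected scale. By Lemmas 4 and 5, with high probability $A=L+B+R$, where $L$ is a positive multiple of $L^*$, $B$ is supported on the support of $S^*$, and

$$1+\frac\epsilon2\le\|L\|\le\bar\theta,\qquad\|B\|_{\max}\le\frac{1+\delta}{\gamma n},\qquad\|R\|\le C\delta.$$

Here $\bar\theta$ and $C$ do not depend on $\delta$. Put $h=\mu r$ and $C_1=h\bar\theta+2$. We use two consequences of the definition of the factorization norm:
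$$\|X\circ X'\|_{\rm fac}\le\|X\|_{\rm fac}\|X'\|_{\rm fac},\qquad\|X\|_*\le n\|X\|_{\rm fac}.$$

Let $\Phi_j$ be the maximum of $f$ with bound $M_j$, for $0\le j\le J$. Every feasible $X$ satisfies
$$\tfrac1n\langle X,A\rangle\le h\bar\theta+1+\delta+C\delta M_J\le C_1,$$
provided that $\delta(1+CM_J)\le1$. Since $X=0$ is feasible,

$$0\le\Phi_0\le\dots\le\Phi_J\le C_1,\qquad\|X_j\|_F^2\le2C_1n^2/K.\tag{11}$$

Choose $j<J$ with $\Phi_{j+1}-\Phi_j\le C_1/J$, and write $X=X_j$. Let $u,v$ be leading singular vectors of $L$, and put
$$\Gamma=\mathbf 1\mathbf 1^T-X\circ X,\qquad E=n\,uv^T\circ\Gamma.$$
The entries of $\Gamma$ lie in $[0,1]$, so $\|E\|_F\le n$. Incoherence gives $|E_{ab}|\le h(1-X_{ab}^2)$ and $\|E\|_{\rm fac}\le h(1+M_j^2)$.

For $0<t\le1/(2h)$, it follows that $\|X+tE\|_{\max}\le1$ and $\|X+tE\|_{\rm fac}\le2M_j^2=M_{j+1}$. Hence $f(X+tE)-f(X)\le C_1/J$. Expand this inequality and use $\langle E,X\rangle=n^2u^TT_jv$ to obtain

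$$K\,u^TT_jv\ge\frac1n\langle E,A\rangle-\frac{Kt}2-\frac{C_1}{Jt}.\tag{12}$$

We bound the three parts of $\langle E,A\rangle$, using (11), (3) and the nuclear norm bound respectively:

$$\begin{aligned}\tfrac1n\langle E,L\rangle&\ge\|L\|-h^2\bar\theta\|X\|_F^2/n^2\ge\|L\|-2h^2\bar\theta C_1/K,\\\tfrac1n|\langle E,B\rangle|&=|u^T(\Gamma\circ B)v|\le1+\delta,\\\tfrac1n|\langle E,R\rangle|&\le C\delta hM_J.\end{aligned}$$

Thus the right side of (12) is at least
$$\frac\epsilon2-\frac{2h^2\bar\theta C_1}K-\frac{Kt}2-\frac{C_1}{Jt}-\delta(1+ChM_J).$$
Choose $K$, then $t$, then $J$, and finally $\delta$, so that each subtracted term is at most $\epsilon/16$. We obtain $u^TT_jv\ge\epsilon/(4K)$.

Let $z=\sum_iT_ig_i$. Then $\langle u,z\rangle$ is a centered Gaussian with standard deviation at least $\epsilon/(4K)$. Also $\mathbb E\|z\|^2\le J$, because $\|T_i\|_F\le1$. With probability at least $1-0.9\epsilon$, both $|\langle u,z\rangle|\ge\epsilon^2/(8K)$ and $\|z\|^2\le2J/\epsilon$ hold. On this event,
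$$\operatorname{ov}(\hat u)\ge\langle\hat u,u\rangle^2\ge\frac{\epsilon^5}{128K^2J}.\qquad∎$$

### E. Proof of Theorem 4

Take $\tau=1/(n\log n)$ and $a=\theta D/2$. By (5),
$$D(\tau)\ge\frac{(1-o(1))\gamma}{\sqrt{(2-\alpha)\log n}},\qquad D\le\frac{(1+o(1))\gamma}{\sqrt{(1-2\alpha)\log n}}.$$
So $a/D(\tau)\le\theta/\theta_\alpha+o(1)$, and Lemma 3 applies. Let $\xi$ be a matrix for which the $a+\xi_{ij}$ are i.i.d. with law $(1-\pi)\delta_a+m$.

Compare the pairs $(2a\mathbf 1\mathbf 1^T,\xi)$ and $(0,-\xi)$. Both are admissible with probability $1-o(1)$, and the first has strength $\theta$. The entries $Y_{ij}-a$ are i.i.d., with density $p(z)$ in the first case and $p(-z)$ in the second. Moreover,
$$\int\big(\sqrt{p(z)}-\sqrt{p(-z)}\big)^2dz\le2\chi\le2\tau^2.$$
Squared Hellinger distance is subadditive over the $n^2$ entries, and $n^2\tau^2\to0$. Hence the total variation distance between the two laws of $Y$ tends to zero. ∎

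### F. Proof of Lemmas

**Proof of Lemma 1.** On the lines $|y|=y_1:=\sqrt{b/c}$, we have $|G|\le Me^{2b}=Me^{\omega y_1}$. The three-lines theorem gives $|G(x+iy)|\le Me^{\omega|y|}$ for $|y|\le y_1$. Cauchy's estimates on circles of radius $1/\omega\le y_1$ give the first two claims.

As $b\to\infty$, the functions $G(z/\omega)/M$ form a normal family. Every limit is entire and bounded by $e^{|\operatorname{Im}z|}$. By Bernstein's inequality for functions of exponential type, its derivative at $0$ has modulus at most $1$. ∎

**Proof of Lemma 2.** We have $\bar\psi_t(s)=\bar\psi(ts)/t$. This identity and Jensen's inequality give the first claims.

Let $k$ be the density of $N(0,1-t^2)$. Then $\psi_t(x)=t^{-1}(\psi*k)(tx)$ and $\psi_t'(x)=(\psi*k')(tx)$. The Fourier transform of $\varphi$ has no zeros, so the functions $w*\varphi$ with $w\in L^1$ are dense in $L^1$. For any such $w$,
$$\|\psi*k\|_\infty\le\|k-w*\varphi\|_1\|\psi\|_\infty+\|w\|_1\|\bar\psi\|_\infty.$$
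The same argument applies to $k'$, which proves the first inequality.

The map $\psi\mapsto t\psi_t$ multiplies the $j$-th orthonormal Hermite polynomial $h_j$ by $t^j$. Hence, for every $l$,
$$t\|\psi_t\|_\varphi\le t^l\|\psi\|_\varphi+\sum_{j<l}|\langle\psi,h_j\rangle_\varphi|.$$
The functions $e_s(z)=e^{sz-s^2/2}$ span a dense subspace of $L^2(\varphi)$, and $\langle\psi,e_s\rangle_\varphi=\bar\psi(s)$. Choose $l$ large and approximate $h_0,\dots,h_{l-1}$ by finite combinations of the $e_s$. This proves the second inequality. ∎

**Proof of Lemma 3.** We may assume $\vartheta\ge1/2$. Choose $s\in(0,1)$ with
$$\vartheta':=\vartheta(1+s)(1+2s)+s<1.$$
Define $\tilde D$ as $D(\tau)$, but with the middle term multiplied by $s^2$. Since $\tau/\sqrt\gamma\to0$, Lemma 2 with $\zeta=s^2$ and $t$ arbitrarily close to $1$ gives $D(\tau)\le(1+o(1))\tilde D$.

Taking the odd part of a function increases none of the three norms. So every $\psi\in C_0(\mathbb R)$ satisfies
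$$\tilde D\,|\mathbb E[Z\psi(Z)]|\le\tau\|\psi\|_\varphi+s^2\tau\sqrt\gamma\|\psi\|_\infty+\gamma\|\bar\psi\|_\infty.$$
Apply the Hahn–Banach theorem to the subspace $\{(\psi,\psi,\bar\psi)\}$ of $L^2(\varphi)\oplus C_0\oplus C_0$. It yields a function $h$ with $\|h\|_\varphi\le1$ and signed measures $g,\nu$ of total variation at most $1$ such that, as measures,

$$\tilde D\,z\varphi(z)=\tau h\varphi+s^2\tau\sqrt\gamma\,g+\gamma\,\nu*\varphi.\tag{13}$$

By taking odd parts, we may assume that $h,g,\nu$ are odd.

We first construct the law at noise variance $1+s^2$. Put $a_1=a\sqrt{1+s^2}$ and $c=(1-\pi)a_1/\tilde D$. Eventually $c\le\vartheta(1+s)$. Let $U$ be the uniform law on $[-a_1,a_1]$, and set
$$m_1=c\gamma\,U*(|\nu|-\nu)+s\gamma\,U*|g|+m_2.$$
The first two terms are nonnegative, with total mass at most $(c+s)\gamma\le\pi-s\gamma$. The measure $m_2$ is any even nonnegative measure that brings the total mass to $\pi$. This freedom gives the last claim of the lemma.

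Let $\varphi_s$ be the density of $N(0,s^2)$, put $k=\varphi_s*U$, and consider
$$q=\varphi_s*\varphi*((1-\pi)\delta_{a_1}+m_1).$$
The odd part of $\varphi(\cdot-a_1)$ is $a_1U*(z\varphi)$, and the odd part of $m_1$ is $-c\gamma\,U*\nu$. By (13),
$$q_{\rm o}=c\tau\big[k*(h\varphi)+s^2\sqrt\gamma\,k*g\big].$$

The even part of $\varphi(\cdot-a_1)$ is $e^{-a_1^2/2}\varphi(z)\cosh(a_1z)$, which is at least $e^{-a_1^2/2}\,U*\varphi$. Also $\varphi_s*\varphi\ge(s/2)\varphi_s$. Therefore
$$q_{\rm e}\ge(1-\pi)e^{-a_1^2/2}\,k*\varphi,\qquad q_{\rm e}\ge\tfrac12s^2\gamma\,k*|g|.$$
By Cauchy–Schwarz,
$$\int\frac{(k*(h\varphi))^2}{k*\varphi}\le1,\qquad\int\frac{(k*g)^2}{k*|g|}\le1.$$
Since $\pi$ and $a_1$ tend to zero, the triangle inequality gives
$$\Big(\int q_{\rm o}^2/q_{\rm e}\Big)^{1/2}\le c\tau\big(1+o(1)+\sqrt2s\big)\le\vartheta'\tau.$$
Finally, divide the underlying random variable by $\sqrt{1+s^2}$. This leaves the last integral unchanged and produces a density $p$ of the required form. ∎

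**Proof of Lemma 4.** We use the following consequence of [5, Corollary 3.12 and Remark 3.13]. Suppose that $W$ has independent centered entries bounded by $b$, and that the variances in each row and column sum to at most $v$. Then, with probability at least $1-n^{-2}$,

$$\|W\|\le C(\sqrt v+b\sqrt{\log n}).\tag{14}$$

Let $\Omega$ be the support of $S^*$ and $B=\bar\psi(L^*+S^*)\circ\mathbf 1_\Omega$. Then $\|B\|_F^2\le\gamma n^2\|\bar\psi\|_\infty^2$. This is $O(n^{3/2})$ if $\beta<\infty$, and at most $4\Lambda^2/\gamma$ if $\beta=\infty$. Both bounds are $O(\sqrt n\Lambda^2)$.

Next,
$$\mathbb E\psi(Y)-L^*-B=-L^*\circ\mathbf 1_\Omega+(\bar\psi(L^*)-L^*)\circ\mathbf 1_{\Omega^c}.$$
Since $\|L^*\|_{\max}=O(D)$, its norm is $O(\gamma+D\|\bar\psi''\|_\infty)\Lambda$. For a fixed score this is $o(\Lambda)$. If $\beta=\infty$, apply Lemma 1 and (4) with $M=2D/\gamma$, $b=\frac12\log n$ and $c=\frac12$. This gives $D\|\bar\psi''\|_\infty\le4eD^2\log n/\gamma$, which tends to zero by (6).

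It remains to bound $W=\psi(Y)-\psi(N^*)-\mathbb E\psi(Y)$. Put $b=\|\psi\|_\infty+\|\psi'\|_\infty$. The entries of $W$ are independent, centered and bounded by $3b$. Their variances are at most $4b^2$ on $\Omega$ and $O(b^2D^2)$ elsewhere.

If $\beta<\infty$, (14) gives $\|W\|=O(n^{1/4})$. If $\beta=\infty$, then $D^2=o(\gamma)$ and $\log n=o(\gamma n)$, so $\|W\|\le Cb\sqrt{\gamma n}\le C\delta\Lambda$. Also by (14),
$$\|\psi(N^*)\|\le C(\sqrt n\|\psi\|_\varphi+b\sqrt{\log n}),$$
which is at most $C'\Lambda$ in the first case and $C'\delta\Lambda$ in the second. Finally, $\|B\|\le2\Lambda$ by (3). ∎

**Proof of Lemma 5.** The search is independent of the copy from which $Y'$ is formed, which gives the first claim.

With high probability, the noise in $Y_0$ has all entries bounded by $b=4\sigma_0\sqrt{\log n}$. There are at most $\gamma n^2$ outliers, so $y_0\le\|L^*\|+b$. Conversely, $|L^*_{ij}|\le y_0+b$ outside a set of at most $2\gamma n^2$ entries. By incoherence, that set contributes $o(\|L^*\|^2)$ to $\|L^*\|_F^2$. Hence $\|L^*\|\le2n(y_0+b)$.

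Write $\theta(s)=\|L^*\|/(s\Lambda)$ and $\theta_0=2C_0+1/\eta$. The preceding bounds show that the starting level has $\theta(s)\le1$ and $s\le n^2\max\{\|L^*\|,\sigma_0\}$. The levels below this last bound with $\theta(s)\le2\theta_0$ form a deterministic set of size $O(\log n)$. By Lemma 4 and a union bound, at all of them
$$\big|\,\|\psi(Y_0^s/s)\|/\Lambda-\theta(s)\,\big|\le C_0.$$
Thus the search cannot stop while $\theta(s)<1/\eta$, and it stops no later than the first level with $\theta(s)\ge\theta_0$. If it stops, then $1/\eta\le\theta(\sigma')\le2\theta_0$. Otherwise $\theta(\sigma')=\theta/(1+\eta)\le C_\eta\theta_0$. ∎

**Proof of Lemma 6.** This is the resolvent computation of [7] with growing rank; related estimates appear in [14].

By adding zero singular values, write $A=U\Theta V^T$, where $U,V$ have $d$ orthonormal columns and $u$ lies in the span of $U$. Put $O=\operatorname{diag}(U,V)$, and write $\tilde X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ for any matrix $X$. Fix $z$ with $\operatorname{Im}z>2\sup_n\|A\|$, and let $G=(z-\tilde H)^{-1}$.

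The law of $H$ is invariant under signed permutations of rows and of columns. So $\mathbb EG$ is diagonal and constant on each of its two blocks. By the Marchenko–Pastur theorem [3], these constants converge to the solutions of

$$zg_1=1+g_1g_2/\rho,\qquad zg_2=1+\rho g_1g_2\tag{15}$$

that behave like $1/z$ at infinity. The entries of $\psi(N^*)$ are i.i.d., centered and bounded, so we also have $\|H\|\to e_+:=\sqrt\rho+1/\sqrt\rho$ in probability [3].

For fixed unit vectors $x,x'$, the form $x^TGx'$ is an $O(n^{-1/2})$-Lipschitz function of $N^*$. Gaussian concentration and nets of size $e^{O(d)}=e^{o(n)}$ give
$$\|O^TGO-\operatorname{diag}(g_1I,g_2I)\|\to0$$
in probability. The resolvent identity gives
$$O^T(z-\tilde H-\tilde A)^{-1}O=(I-O^TGO\,\tilde\Theta)^{-1}O^TGO,$$
where $\|O^TGO\,\tilde\Theta\|\le1/2$.

Let $\nu_n$ be the spectral measure of $\tilde A+\tilde H+\tilde E$ at the vector $(u,0)$, and let $w_n=\sum_i\langle u,u_i\rangle^2\delta_{t_i}$. The last two displays show that
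$$\int\frac{d\nu_n(x)}{z-x}=\int m_t(z)\,dw_n(t)+o_P(1),\qquad m_t=\frac{g_1}{1-t^2g_1g_2}.$$
The special case $A=tuv^T$ shows that $m_t$ is the Stieltjes transform of a symmetric probability measure $\nu^{(t)}$. It suffices to prove the lemma along subsequences on which $w_n$ converges weakly, say to $w$. Then $\nu_n\to\int\nu^{(t)}dw(t)$ weakly in probability.

By (15), $\xi=g_1g_2$ satisfies $z^2=\xi+1/\xi+\rho+1/\rho$. It decreases from $1$ to $0$ as $z$ runs over $(e_+,\infty)$. For $t>1$, the function $m_t$ therefore has a pole beyond $e_+$, where $\xi=t^{-2}$. At this pole,
$$\xi'=-\frac{2z}{t^4-1},\qquad zg_1=1+\frac1{\rho t^2},\qquad z^2=t^2\Big(1+\frac1{\rho t^2}\Big)\Big(1+\frac\rho{t^2}\Big).$$
The residue $-g_1/(t^2\xi')$ equals $c(t)/2$. By symmetry, the limiting measure gives mass at least $\int c\,dw$ to $\{|x|>e_+\}$.

Given $\zeta>0$, the portmanteau theorem now provides $\zeta'>0$ such that, with probability tending to one,
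$$\nu_n(|x|>e_++\zeta')\ge\int c\,dw-\zeta.$$
By Weyl's inequality, with probability tending to one at most $d$ singular values of $A+H+E$ exceed $e_++\zeta'$. The left side is then at most $\|Pu\|^2$. Since $c$ is continuous, $\int c\,dw_n\to\int c\,dw$, and the lemma follows. ∎
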